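# Resampling from pseudo-populations without high entropy: asymptotic theory for general sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling from a pseudo-population is known to recover the design law of the Hájek empirical process when the design is close to rejective sampling. In this paper that restriction is removed. We introduce a class of pseudo-populations that are laid on the sampling frame and resampled by the original design, and we find a necessary and sufficient condition on the design for the whole class to be consistent. The usual constructions enter the class once they are shuffled within small parts of the frame. The condition covers high entropy designs, negatively associated designs, and the pivotal, local pivotal and fast cube methods, at every sampling fraction. No limit law and no smoothness of the superpopulation are required. If the superpopulation depends continuously on the design variables, bounded linear statistics can be bootstrapped under every design that is root-$n$ consistent for all bounded populations. Without continuity, no method achieves this.

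## 1. Introduction

Pseudo-populations are among the oldest tools for adapting the bootstrap to sample surveys (Gross, 1980; Booth, Butler and Hall, 1994; Holmberg, 1998). A general asymptotic justification was given by Conti, Marella, Mecatti and Andreis (2017), referred to below as CMMA. Their main result, Proposition 5, states that the Hájek empirical process and its resampled version have the same Gaussian limit. It requires the sampling fraction to converge in $(0,1)$, the inclusion probabilities to be proportional to a size variable, and the design to approach rejective sampling in Hellinger distance. The last requirement excludes fine stratification, balancing and spatial spreading, which are the usual ways of exploiting an informative frame.

Later work has followed three main lines.

The first consists of functional limit theorems. These concern Poisson and rejective sampling (Bertail, Chautru and Clémençon, 2017; Pasquazzi, 2019), or general designs for which finite-dimensional normality is assumed (Boistard, Lopuhaä and Ruiz-Gazen, 2017; Han and Wellner, 2021; Han, 2026). Normality is a real restriction. It can fail for designs having the first and second order inclusion probabilities of simple random sampling (Chen, 2026). For the cube method, Davezies, Hollard and Vergara Merino (2024) derive it from a conjecture.

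The second line gives sharper bootstrap results for particular designs, such as Poisson, simple random and with-replacement sampling (Wang, Kim and Peng, 2019).

The third line is the closest to this paper. A value is imputed to each frame unit and the design is run again. Nearest-neighbour imputation is used in Section 6.5 of CMMA and, for spatial maps, by Fattorini et al. (2022). Greene and Dasgupta (2026) use Gaussian process imputation to estimate variances under the local pivotal method, and assess it by simulation. Shao, Yu and Zhong (2010) rerun the allocation rule in randomized experiments.

In the present paper the conclusion of CMMA is obtained without any of the three requirements above. They are replaced by one condition on the design, which is necessary and sufficient (Proposition 3). For continuous superpopulations it is enough that the estimator converges at the stated rate and that no unit dominates (Proposition 6). The reason is that the design law depends very little on the realized population. A pseudo-population therefore need not predict the actual population: it only has to resemble another draw from the same model. The price is that the frame and the selection algorithm must be available. Under high entropy, the replication schemes of CMMA need neither.

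Several of our tools are classical. The use of two independent samples to show that a conditional law is nearly non-random goes back to Hoeffding (1952) and Diaconis and Freedman (1984). Chaining with truncation follows Ossiander (1987). The weighted hot deck is that of Rao and Shao (1992). Martingale designs that update few units at a time were used by Chauvet (2014) to prove mean-square consistency.

Section 2 sets out the assumptions, and Section 3 studies the design law. Section 4 contains the main result, and Section 5 constructs pseudo-populations. Section 6 treats designs that are only assumed to be consistent. Examples and conclusions follow in Sections 7 and 8. Lemmas and proofs are in the Appendix.

## 2. Assumptions and preliminaries

Let $U=\{1,\dots,N\}$, and let $D=(D_1,\dots,D_N)$ be the sample membership indicators. Put $\pi_i=ED_i>0$ and $n=\sum_i\pi_i$. The *frame* consists of the values $t_1,\dots,t_N$ of the design variables, which are known and treated as fixed. Every object may depend on $N$, and limits are taken as $N\to\infty$.

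- **B1.** The population $Y=(Y_1,\dots,Y_N)$ has independent components, with distribution functions (d.f.s) $F_1,\dots,F_N$.
- **B2.** $D$ is independent of $Y$. The weights $w_i\ge0$ are functions of $D$ and of the frame, and $w_i=0$ when $D_i=0$. The norming constants $r=r_N$ tend to infinity.

In the *i.i.d. model*, which is that of CMMA, the pairs $(T_i,Y_i)\in\mathbb R^d\times\mathbb R$ are independent with an arbitrary common law, and $F$ is the d.f. of $Y_1$. Conditioning on the $T_i$ gives B1. Throughout, a d.f. and the corresponding measure are denoted by the same symbol.

The main examples of weights are the Horvitz–Thompson (HT) weights $D_i/(N\pi_i)$ and the Hájek weights, which are the HT weights divided by their sum. The usual norming is $r=\sqrt n$. Write
$$\xi_i=r\,(w_i-1/N),\qquad Z(a)=\sum_i\xi_ia_i,\qquad Z(B)=\sum_{i\in B}\xi_i ,$$
for $a\in\mathbb R^N$ and $B\subset U$. For a population $y\in\mathbb R^N$, define
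$$W[y](u)=\sum_i\xi_i\,1\{y_i\le u\},\qquad u\in\mathbb R .$$
Thus $W[Y]=r(\widehat F-F_N)$, where $\widehat F(u)=\sum_i w_i1\{Y_i\le u\}$ and, from now on, $F_N$ denotes the population d.f. $N^{-1}\sum_i1\{Y_i\le\cdot\}$.

Let $\mathcal L[y]$ be the *design law* of $W[y]$, with $y$ held fixed. It is a finitely supported law on $\ell^\infty(\mathbb R)$, which carries the supremum norm $\|\cdot\|$. Laws on a normed space are compared by the bounded Lipschitz distance
$$\beta(\mu,\mu')=\sup\Big\{\Big|\int\varphi\,d\mu-\int\varphi\,d\mu'\Big|:\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

Given an ordering $\sigma$ of $U$, a *segment* is a set of consecutive units. Put
$$M(\sigma,\delta)=\max\{|Z(B)|:\ B\text{ a segment},\ |B|\le\delta N\},\qquad \rho_N(\delta)=\max_\sigma E[1\wedge M(\sigma,\delta)].$$
The design, together with its weights and norming, is called *regular* if the following holds.

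- **B3.** $\lim_{\delta\downarrow0}\limsup_N\rho_N(\delta)=0$.

In words, for any list of the units fixed in advance, no short stretch of the list carries an appreciable sampling error.

**Proposition 1.** *Let $r=\sqrt n\to\infty$ and $\omega_i=n/(N\pi_i)$. Suppose that*
$$\lim_{A\to\infty}\limsup_N\frac1N\sum_i\omega_i1\{\omega_i>A\}=0, \tag{1}$$
*and that, for a constant $C$ and all $a\in[0,\infty)^N$,*
$$E\Big(\sum_ia_i(D_i-\pi_i)\Big)^4\le C\Big\{\Big(\sum_i\pi_ia_i^2\Big)^2+\sum_i\pi_ia_i^4\Big\}. \tag{2}$$
*Then B3 holds for both HT and Hájek weights. Inequality (2) holds in each of these cases:*

*(a) the $D_i$ are negatively associated;*

*(b) $D$ is the last term of a finite martingale in $[0,1]^N$ that starts at $(\pi_i)$ and changes at most $b$ coordinates at each step, with $b$ independent of $N$.*

Case (a) contains rejective and Sampford sampling (Brändén and Jonasson, 2012), as well as stratified sampling with as few as one unit per stratum. Case (b) contains the pivotal method with any rule for choosing pairs, hence the local pivotal method (Grafström, Lundström and Schelin, 2012). It also contains the fast cube method (Chauvet and Tillé, 2006) with a fixed number $q$ of balancing variables. There one takes $b=q+1$, which also covers the landing phase.

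The designs of CMMA are regular for almost every sequence of frames. Indeed, $\omega_i=\bar x_N/x_i$ for their size variable $X$, so (1) follows from the strong law and from $E(1/X)<\infty$. This moment is already needed to define their limiting covariance. Moreover, passing from a design to the rejective design with the same $\pi_i$ changes $\rho_N$ by at most their total variation distance, which tends to zero.

## 3. Estimating the population distribution function

Under B3 the process $W[Y]$ need not converge, and its limit points need not be Gaussian (Section 7). The following result takes the place of a functional central limit theorem.

**Proposition 2.** *Under B1–B3 there are non-random laws $Q_N$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*
$$P\{\beta(\mathcal L[Y],Q_N)>\varepsilon\}\le2e^{-cN}.$$
*In particular, $\beta(\mathcal L[Y],Q_N)\to0$ for almost every sequence of populations.*

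## 4. A class of resampling procedures and its properties

### 4.1 Phase 1: a pseudo-population on the frame

A pseudo-population is a vector $Y^*\in\mathbb R^N$, with one value for each frame unit. It is built from the frame, the sample data and auxiliary randomization. We impose one condition, which involves only the law of $Y^*$.

- **P.** $Y^*$ can be coupled with a vector $Y^\circ$, whose components are independent with d.f.s $F_i$, in such a way that
$$e_N=\sup_u\frac1N\sum_iP\big(1\{Y_i^*\le u\}\ne1\{Y_i^\circ\le u\}\big)\to0 .$$

We say that P holds *almost surely* if it holds for the conditional law of $Y^*$ given $Y$, for almost every sequence of populations.

### 4.2 Phase 2: running the design again

A new sample is drawn by the original design, independently of everything else, and the weights are recomputed. Given $Y^*$, the resampled process $r(\widehat F^*-F_N^*)$ has law $\mathcal L[Y^*]$. The main result is the following.

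**Proposition 3.** *Assume B2. The following statements are equivalent.*

*(i) The design is regular.*

*(ii) For every model satisfying B1 and every pseudo-population satisfying P,*
$$\beta(\mathcal L[Y^*],\mathcal L[Y])\to0\quad\text{in probability.} \tag{3}$$

*If the design is regular and P holds almost surely, then (3) holds conditionally on $Y$, for almost every sequence of populations.*

In particular, whenever the design law has a weak limit, the resampling law has the same limit. This is conclusion R1 of CMMA, here in the uniform topology. Since $\beta$ is convex, (3) also holds if $\mathcal L[Y^*]$ is averaged over pseudo-populations given the data. One may therefore use a single pseudo-population, or a new one for each replicate.

### 4.3 Finite population parameters

Consider the i.i.d. model, with weights that add up to one. Let $\mathcal C=\{h\circ F:h\in C[0,1]\}$. Let $\theta$ map d.f.s into a normed space, and assume that the resulting statistics are measurable. For a continuous linear map $\theta'$ on $\ell^\infty(\mathbb R)$, consider the property
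$$\frac{\theta(G_N+\varepsilon_Nh_N)-\theta(G_N)}{\varepsilon_N}\to\theta'(h),$$
required whenever $\varepsilon_N\to0$, $h_N\to h\in\mathcal C$, and both arguments of $\theta$ are d.f.s. We call $\theta$ *Hadamard differentiable* if this holds for $G_N=F$, and *continuously Hadamard differentiable* if it holds whenever $\|G_N-F\|\to0$.

Let $J$ be the design law of $r\{\theta(\widehat F)-\theta(F_N)\}$, and let $J^*$ be the resampling law of $r\{\theta(\widehat F^*)-\theta(F_N^*)\}$. For real $\theta$, put
$$\psi(y)=\theta'(1_{[y,\infty)}),\qquad \tau_i^2=\operatorname{Var}(\psi(Y_i)\mid T_i),\qquad V=\sum_i\xi_i^2\tau_i^2 .$$

**Proposition 4.** *Let B2, B3 and P hold for almost every sequence of frames. Assume one of the following:*

*(a) $\theta$ is continuously Hadamard differentiable;*

*(b) $\theta$ is Hadamard differentiable, $r^2=O(N)$, and $F_N^*$ is the empirical d.f. of $N$ independent draws from $\widehat F$.*

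*Then $\beta(J^*,J)\to0$ in probability. In case (a), if P holds almost surely, this is true conditionally on almost every sequence of populations.*

*If moreover $\theta$ is real and $1/V=O_p(1)$, then the Kolmogorov distance between $J^*$ and $J$ tends to zero in probability. With $q_p^*$ the $p$-quantile of $J^*$, the interval*
$$\big[\theta(\widehat F)-q^*_{1-\alpha/2}/r,\ \ \theta(\widehat F)-q^*_{\alpha/2}/r\big] \tag{4}$$
*covers $\theta(F_N)$ with a probability, given the population, that tends in probability to $1-\alpha$. For Hájek weights under (1) and (2), $1/V=O_p(1)$ holds if $N^{-1}\sum_i(1-\pi_i)\tau_i$ is bounded away from zero.*

Case (a) corresponds to conclusion R2 of CMMA. Case (b) includes quantiles at which $F$ has a positive derivative (van der Vaart, 1998, Lemma 21.3).

## 5. Constructing pseudo-populations

Use the frame to divide $U$ into classes $C_1,\dots,C_K$, of sizes $N_c\ge1$. Let $\bar F_c$ be the average of the $F_i$ over $C_c$, and let $F_{N,c}$ be the population d.f. of that class. We require
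$$K=o(N\wedge r^2),\qquad h_N=\sup_u\frac1N\sum_c\sum_{i\in C_c}|F_i(u)-\bar F_c(u)|\to0 . \tag{5}$$
To *shuffle* a vector is to permute its entries uniformly at random, independently within each class.

### 5.1 Hot-deck pseudo-population

Each unit of $C_c$ independently receives the value of a sample unit $j\in C_c$, chosen with probability proportional to $w_j$. Write $\widehat F_c$ for the d.f. of this draw. If all weights in the class vanish, $\widehat F_c$ is arbitrary. Shuffling does not change the law of this pseudo-population.

### 5.2 Replicated pseudo-populations

Each sample unit $j$ is copied $N_j^*$ times. Given $D$ and $Y$, we assume
$$EN_j^*=\kappa_1Nw_j,\qquad \operatorname{Var}N_j^*\le\kappa_2Nw_j,\qquad |\operatorname{Cov}(N_j^*,N_l^*)|\le\kappa_3Nw_jw_l\quad(j\ne l).$$
Here $\kappa_1\to1$ and $\kappa_2,\kappa_3=O_p(1)$ in design probability, for almost every sequence of populations. For HT weights these are conditions P1–P3 of CMMA.

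The copies are placed on units of their own class for as long as there is room. Surplus copies go to vacant units of other classes. Any copies still left are discarded, and any units still vacant are filled arbitrarily. The result is then shuffled. In the multinomial scheme exactly $N$ copies are made and all are placed, so $F_N^*$ has the form required in Proposition 4(b).

Let $\mathcal P_k$ be the partition of $\mathbb R^d$ formed by the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$ and by the complement of $[-k,k)^d$.

**Proposition 5.** *Under B1–B3 and (5), both constructions satisfy P, and they satisfy it almost surely. In the i.i.d. model, $h_N\to0$ for almost every sequence of frames if the classes are the nonempty cells of $\mathcal P_{k_N}$ and $k_N\to\infty$.*

Thus one slowly refining sequence of partitions works for all i.i.d. superpopulations and all regular designs with a given norming.

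## 6. Designs that are only consistent

We now weaken B3 to statements about the size of the sampling error.

- **B4.** $Z(a)=O_p(1)$, uniformly in $a\in[-1,1]^N$.
- **B5.** $\max_iP(|\xi_i|>\varepsilon)\to0$ for every $\varepsilon>0$.
- **B6.** $M(\sigma,1)=O_p(1)$ uniformly in $\sigma$, and $\max_i|\xi_i|\to0$ in probability.

Condition B4 says that means of bounded populations are estimated at rate $r$. The first part of B6 says the same about d.f.s in the supremum norm. By Lemma 1, B3 implies B6, which implies B4 and B5.

For HT weights $E|\xi_i|\le2r/N$, so B5 is automatic when $r=o(N)$, and in particular when $r=\sqrt n$. Lemma 1 also carries these conditions from HT to Hájek weights.

**Proposition 6.** *Assume B1 and B2. Let the $t_i$ lie in a fixed compact metric space, and let $F_i=F(\cdot\mid t_i)$, where $t\mapsto F(\cdot\mid t)$ is a fixed map that is continuous in total variation. Let $Y^*$ be the hot-deck pseudo-population, for classes whose diameters tend uniformly to zero and such that $\chi=N/\min_cN_c$ satisfies $\chi^3=o(r\wedge N)$.*

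*(a) Under B4 and B5, for every bounded measurable $g:\mathbb R\to\mathbb R^m$, the $\beta$-distance between the design law of $\sum_i\xi_ig(Y_i)$ and its resampling law tends to zero in probability.*

*(b) Under B6, (3) holds.*

Such classes exist almost surely for an i.i.d. frame with compact support. Take the Voronoi cells of a finite $\varepsilon$-net of the support, each of which has positive probability, and let $\varepsilon$ decrease slowly.

For the HT estimator with $r=\sqrt n$, part (a) assumes nothing about the design except root-$n$ consistency for all bounded populations. The continuity assumption cannot be removed, whatever method is used.

**Proposition 7.** *Let the $T_i$ be uniform on $[0,1]$. There is a design with $\pi_i=1/2$ that satisfies B6 almost surely, for HT weights and $r=\sqrt N$, and has the following property. For every sequence of estimators $\widehat{\mathcal L}$ based on the frame and the sample data, there is an i.i.d. model with binary $Y_i$ such that*
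$$\limsup_NP\{\beta(\widehat{\mathcal L},\mathcal L[Y])\ge0.03\}\ge1/2 .$$

## 7. Examples

Let the $T_i$ be uniform on $[0,1]$, with $N=2n$ and $r=\sqrt n$. Sort the frame, form consecutive pairs, and select one unit at random from each pair. This design is regular by Proposition 1. For a binary population, $W[y](0)$ is a sum of independent terms $\pm1/(2\sqrt n)$, one for each pair with unequal values.

*High entropy resampling fails.* Let $Y_i=1\{T_i>1/2\}$. At most one pair has unequal values, so the design law of $W[Y](0)$ tends to $\delta_0$. Simple random resampling from a replicated pseudo-population gives the limit $N(0,1/8)$.

*Nearest-neighbour imputation fails, even if the original design is run again.* Let $Y_i$ be a fair Bernoulli variable independent of $T_i$. The true limit is $N(0,1/8)$.

Represent the spacings of the frame by normalized independent exponential variables. Consider an unsampled unit at distance $E_1$ from its partner. On the other side, the nearest sample unit is at distance $E_2$ or $E_2+E_3$, each with probability $1/2$. The donor therefore differs from the partner with probability $\frac12\cdot\frac12+\frac12\cdot\frac14=\frac38$. By the law of large numbers for finitely dependent sequences, the resampling variance tends to $3/8$ of the true one. A nominal 95% interval has limiting coverage $2\Phi(1.96\sqrt{3/8})-1\approx0.77$.

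*The limit need not be Gaussian.* Toss a fair coin to choose between the paired design and simple random sampling. Inequality (2) still holds. For $Y_i=1\{T_i>1/2\}$ the limit is $\frac12\delta_0+\frac12N(0,1/8)$.

The procedures of Section 5 satisfy (3) in all three cases.

## 8. Conclusions

Pseudo-population resampling does not need high entropy, provided that the pseudo-population is placed on the frame, shuffled locally, and resampled by the design actually used. Regularity is exactly the condition under which every pseudo-population satisfying P succeeds in every model B1. For continuous superpopulations, the conditions of Section 6 on the size of the error suffice.

The results are of first order and give no rule for the best number of classes. They do not cover systematic sampling from a fixed list with a bounded step greater than one, since that design is inconsistent for periodic populations.

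## Appendix

Bounds that are uniform in an auxiliary object, such as $a$ or $\sigma$, remain valid when that object is random and independent of $\xi$. The letter $C$ denotes constants. We often use the fact that the laws of $X$ and $X'$ are at $\beta$-distance at most $2E(1\wedge\|X-X'\|)$.

Given cut points $-\infty=c_0<c_1\le\dots\le c_{m-1}<c_m=\infty$, let $I_k=(c_k,c_{k+1})$. Define $\Pi x(u)=x(c_k)$ for $c_k\le u<c_{k+1}$, with $x(-\infty)=0$. If the $c_k$ are the $k/m$-quantiles of a d.f. $G$, then $G(I_k)\le1/m$, whether or not $G$ has atoms.

**Lemma 1.** *(i) B3 implies B6, and B6 implies B4 and B5.*

*(ii) Under B4, $\sum_cZ(B_c)^2=O_p(1)$, uniformly over families of disjoint sets $B_c$. In particular, $\sum_i\xi_i^2=O_p(1)$.*

*(iii) If the HT weights satisfy B4, each of B3–B6 passes from them to the Hájek weights.*

**Proof.** (i) For $\delta\le1$ and $N\ge2/\delta$, every segment splits into at most $3/\delta$ segments of size at most $\delta N$. Hence $P\{M(\sigma,1)>3/\delta\}\le\rho_N(\delta)$. Also $\max_i|\xi_i|\le M(\sigma,\delta)$. This gives B6, and B5 is then immediate.

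For $a\in[0,1]^N$ we have $Z(a)=\int_0^1Z(\{i:a_i>x\})\,dx$. So $|Z(a)|\le M(\sigma,1)$ when $\sigma$ sorts $a$. Splitting a general $a$ into positive and negative parts gives B4.

(ii) Let $\epsilon_c$ be independent random signs. By the Paley–Zygmund inequality, given $\xi$, the event $|\sum_c\epsilon_cZ(B_c)|\ge\frac12\{\sum_cZ(B_c)^2\}^{1/2}$ has probability at least $3/16$. Therefore
$$P\Big\{\sum_cZ(B_c)^2>4A^2\Big\}\le\tfrac{16}3\sup_{a\in[-1,1]^N}P\{|Z(a)|>A\}.$$

(iii) In terms of the HT quantities, the Hájek version of $\xi_i$ is $\{\xi_i-Z(U)/N\}/\{1+Z(U)/r\}$. The claims follow because $Z(U)=O_p(1)$ and $r\to\infty$. ∎

**Lemma 2.** *Assume B4 and B5. Let $X_1,\dots,X_N$ be independent, uniformly bounded vectors in $\mathbb R^m$, independent of $\xi$. Let $\mu_X$ be the law of $\sum_i\xi_iX_i$ given the $X_i$, and let $\mu$ be its unconditional law. Then $\beta(\mu_X,\mu)\to0$ in probability.*

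**Proof.** Fix $\lambda\in\mathbb R^m$, and let $\Psi$ be the characteristic function of $\mu_X$ at $\lambda$. Let $\phi_i$ and $s_i^2$ be the characteristic function and the variance of $\lambda\cdot(X_i-EX_i)$. With $\xi'$ an independent copy of $\xi$,
$$E|\Psi-E\Psi|^2\le E\Delta,\qquad \Delta=\Big|\prod_i\phi_i(\xi_i-\xi_i')-\prod_i\phi_i(\xi_i)\phi_i(-\xi_i')\Big|\le2 .$$

For $0<\varepsilon\le1$, put $B=\{i:|\xi_i|\vee|\xi_i'|>\varepsilon\}$ and $\Gamma=\sum_{i\in B}|\xi_i\xi_i'|$. When $\sum_i\xi_i^2\le A$, at most $A/\varepsilon^2$ indices have $|\xi_i|>\varepsilon$, and each has $|\xi_i|\le\sqrt A$. At these indices $\xi_i'$ tends to zero in probability, by B5 and independence. Lemma 1(ii) and symmetry then give $\Gamma\to0$ in probability.

The Cauchy–Schwarz inequality gives $|\phi_i(x-x')-\phi_i(x)\phi_i(-x')|\le s_i^2|xx'|$, and we use this on $B$. Off $B$ we use $|\phi_i(x)-e^{-s_i^2x^2/2}|\le C|x|^3$, valid for $|x|\le2$. All factors have modulus at most one, so
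$$\Delta\le C\Gamma+C\varepsilon\sum_i(\xi_i^2+\xi_i'^2)+\Big|\sum_{i\notin B}s_i^2\xi_i\xi_i'\Big| .$$
The last term is at most $|Z(a)|+C\Gamma$, where $a_i=s_i^2\xi_i'1\{|\xi_i'|\le\varepsilon\}$. This vector is independent of $\xi$ and bounded by $C\varepsilon$. Hence $\Delta\le o_p(1)+\varepsilon O_p(1)$, with the $O_p(1)$ uniform in $\varepsilon$. It follows that $E|\Psi-E\Psi|^2\to0$.

By B4, the laws $\mu$ and $\mu_X$ are tight, uniformly in the values of the $X_i$. Every subsequence has a further one along which $\mu$ converges weakly and $\Psi-E\Psi\to0$ almost surely for all rational $\lambda$. Along it, $\mu_X$ almost surely has the same limit as $\mu$. ∎

**Lemma 3.** *Let $Y_i$ be independent with d.f.s $G_i$, and let $R(u)=\sum_ix_i(1\{Y_i\le u\}-G_i(u))$ for constants $x_i$. If $G_i(I_k)\le\eta$ for all $i$ and $k$, then*
$$E\|R-\Pi R\|^4\le C\Big\{\eta\Big(\sum_ix_i^2\Big)^2+\sum_ix_i^4\Big\}.$$
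*In particular, taking $m=1$, $E\|R\|^4\le C(\sum_ix_i^2)^2$.*

**Proof.** Symmetrize the process $R(u)-R(c_k)$, $u\in I_k$. Given the $Y_i$, the symmetrized process runs through partial sums of the independent terms $\pm x_i$ with $Y_i\in I_k$. By the inequalities of Doob and Khintchine, the fourth moment of the supremum is at most
$$CE\Big(\sum_ix_i^21\{Y_i\in I_k\}\Big)^2\le C\Big\{\Big(\sum_ix_i^2G_i(I_k)\Big)^2+\sum_ix_i^4G_i(I_k)\Big\}.$$
Summing over $k$ gives the result. ∎

**Proof of Proposition 1.** By Lemma 1 it suffices to treat HT weights. For these, $\xi_i=\omega_i(D_i-\pi_i)/\sqrt n\ge-\sqrt n/N$.

Put $\nu_i=\omega_i/N$. By (1), $\sum_i\nu_i$ is bounded. Fix $\sigma$, and lay intervals of lengths $\nu_i$ end to end in that order, starting at $0$. Let $g_i(x)$ be the fraction of the $i$th interval lying to the left of $x$, and put $S(x)=\sum_i\xi_ig_i(x)$. Sums over segments are increments of $S$.

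Let $U_j=\{i:\omega_i\le\sqrt n\,2^{-j/2}\}$. These sets decrease and are eventually empty. For a dyadic interval $H$ of length $2^{-j}$, write $g_i(H)$ for the increment of $g_i$ over $H$, so that $\sum_i\nu_ig_i(H)\le2^{-j}$. Since $\pi_i\omega_i^2/n=\nu_i$, inequality (2) bounds the fourth moment of $\sum_{i\in B}\xi_ig_i(H)$ by $C4^{-j}$, for each $B\subset U_j$. There are at most $C2^j$ relevant intervals, so
$$E\max_H\Big|\sum_{i\in B}\xi_ig_i(H)\Big|\le C2^{-j/4}. \tag{6}$$

Let $x_j$ be $x$ rounded down to a multiple of $2^{-j}$, and fix a level $l$. Telescoping separately for each unit gives
$$\begin{aligned}S(x)-S(x_l)={}&\sum_{i\notin U_l}\xi_i\{g_i(x)-g_i(x_l)\}+\sum_{j>l}\sum_{i\in U_j}\xi_i\{g_i(x_j)-g_i(x_{j-1})\}\\&+\sum_{j\ge l}\sum_{i\in U_j\setminus U_{j+1}}\xi_i\{g_i(x)-g_i(x_j)\}.\end{aligned}$$
Note that $\sqrt n/N<2^{j/2}\nu_i$ for $i\notin U_j$. The first term is bounded by $\sum_{i\notin U_l}|\xi_i|$. Its mean is at most $2^{1+l/2}\sum_{i\notin U_l}\nu_i$, which tends to zero by (1). The second term is controlled by (6).

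In the third term take $H=[x_j,x_j+2^{-j}]$ and $B=U_j\setminus U_{j+1}$. Since $\xi_i\ge-\sqrt n/N$ and $0\le g_i(x)-g_i(x_j)\le g_i(H)$, the inner sum has modulus at most
$$\Big|\sum_{i\in B}\xi_ig_i(H)\Big|+\frac{\sqrt n}N\sum_{i\in B}g_i(H)\le\Big|\sum_{i\in B}\xi_ig_i(H)\Big|+2^{(1-j)/2}.$$
Thus $E\sup_x|S(x)-S(x_l)|\le C2^{-l/4}+o(1)$, uniformly in $\sigma$. Splitting $U$ into $U_l$ and its complement gives the same bound for the largest increment of $S$ over dyadic intervals of level $l$.

By (1), for small $\delta$ and large $N$, every set of at most $\delta N$ units has $\nu$-mass at most $2^{-l}$. Hence $EM(\sigma,\delta)\le C2^{-l/4}+o(1)$, which proves B3.

In case (a), Theorem 1 of Shao (2000) states that $Ef(\sum X_i)\le Ef(\sum X_i')$ for convex $f$, when the $X_i$ are negatively associated and the $X_i'$ are independent with the same marginals. Taking $f(x)=x^4$ and $X_i=a_i(D_i-\pi_i)$ gives (2) with $C=3$.

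In case (b), let $\delta_{ki}$ be the change in coordinate $i$ at step $k$. Then $|\delta_{ki}|\le1$ and $E\sum_k\delta_{ki}^2\le\pi_i$. Put
$$\eta_k=\sum_ia_i^2\delta_{ki}^2,\qquad A=\sum_k\eta_k,\qquad X=\sum_ia_i^2D_i .$$
Since $(\sum_ia_i\delta_{ki})^2\le b\eta_k$, Burkholder's inequality bounds the left side of (2) by $Cb^2EA^2$. The Cauchy–Schwarz inequality over the at most $b$ nonzero coordinates shows that $E\sum_k\eta_k^2$ and $\operatorname{Var}X$ are both at most $b\sum_i\pi_ia_i^4$. With $\mathcal F_k$ the filtration,
$$E\Big(\sum_{l>k}\eta_l\,\Big|\,\mathcal F_k\Big)=\sum_ia_i^2\operatorname{Var}(D_i\mid\mathcal F_k)\le E(X\mid\mathcal F_k).$$
Therefore
$$EA^2\le b\sum_i\pi_ia_i^4+2E(AX)\le b\sum_i\pi_ia_i^4+\tfrac12EA^2+2EX^2 .$$
This gives $EA^2\le4(\sum_i\pi_ia_i^2)^2+6b\sum_i\pi_ia_i^4$, and (2) follows. ∎

**Proof of Proposition 2.** Fix $m\ge2$, and take as cut points the $k/m$-quantiles of $\bar F=N^{-1}\sum_iF_i$. Call $y$ *spread* if each $I_k$ contains at most $2N/m$ of its entries. By Chebyshev's inequality, $Y$ is spread with probability tending to one.

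For a spread $y$ we have $\|W[y]-\Pi W[y]\|\le M(\sigma,2/m)$, where $\sigma$ sorts $y$. Let $\mathcal L_m[y]$ be the design law of $(W[y](c_k))_{0<k<m}$, and use the maximum norm. For spread $y$ and $y'$,
$$\beta(\mathcal L[y],\mathcal L[y'])\le4\rho_N(2/m)+\beta(\mathcal L_m[y],\mathcal L_m[y']). \tag{7}$$
Apply this to $Y$ and an independent copy $Y'$. By Lemma 2 the last term tends to zero in probability. Letting $m\to\infty$ gives $E\beta(\mathcal L[Y],\mathcal L[Y'])\to0$. By Fubini's theorem there are fixed vectors $y^N$ such that $Q_N=\mathcal L[y^N]$ satisfies $E\beta(\mathcal L[Y],Q_N)\to0$.

Suppose that $y$ and $y'$ differ only on a set $B$ of at most $\delta N$ units. Sorting $B$ by $y$, and then by $y'$, shows that $\beta(\mathcal L[y],\mathcal L[y'])\le4\rho_N(\delta)$. Choose $\delta$ so that this is eventually below $\varepsilon/2$.

The set $\{y:\beta(\mathcal L[y],Q_N)\le\varepsilon/2\}$ eventually has probability at least $1/2$. By the bounded differences inequality (McDiarmid, 1989), $Y$ is at Hamming distance more than $\delta N$ from such a set with probability at most $2e^{-\delta^2N/2}$. This proves the bound. The Borel–Cantelli lemma gives the last statement. ∎

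**Proof of Proposition 3.** Assume (i), and keep the cut points of the previous proof. Letting $u$ increase to a point shows that the bound $e_N$ also holds with $<$ in place of $\le$. The numbers of entries of $Y^*$ and $Y^\circ$ in each $I_k$ therefore differ by $o_p(N)$. So both vectors are spread with probability tending to one.

At a cut point,
$$W[Y^*](c_k)-W[Y^\circ](c_k)=Z(B_k)-Z(B_k'),$$
where $B_k$ and $B_k'$ are determined by $(Y^*,Y^\circ)$ and have expected sizes at most $Ne_N$. Every set is a segment for some ordering. Hence (7) shows that, for each $\delta>0$, with probability tending to one,
$$\beta(\mathcal L[Y^*],\mathcal L[Y^\circ])\le4\rho_N(2/m)+4m\rho_N(\delta).$$
Let $N\to\infty$, then $\delta\to0$, then $m\to\infty$. Together with Proposition 2 applied to $Y^\circ$, this gives $\beta(\mathcal L[Y^*],Q_N)\to0$ in probability. Proposition 2 applied to $Y$ now gives (3).

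Only property P of the law of $Y^*$ was used to approximate $Q_N$. Applying the argument to the conditional law given $Y$ proves the last assertion.

Conversely, suppose that B3 fails. Along a subsequence there are $\delta_N\to0$ and orderings $\sigma$ with $E[1\wedge M(\sigma,\delta_N)]\ge\varepsilon>0$. Put $b=\lceil\delta_NN\rceil$, and take the non-random vectors
$$Y_{\sigma(j)}=j,\qquad Y^*_{\sigma(j)}=b\lceil j/b\rceil+\tfrac12 .$$
Off the subsequence take $Y=Y^*=0$. Condition P holds with $Y^\circ=Y$ and $e_N\le b/N$.

Let $\operatorname{osc}(x)$ be the largest oscillation of $x$ over the intervals $[kb+\frac12,(k+1)b+\frac12)$, $k\ge0$. The function $\varphi=1\wedge\frac12\operatorname{osc}$ is 1-Lipschitz and vanishes at $W[Y^*]$. A segment of at most $b$ units meets at most two of the blocks of positions $\{kb+1,\dots,(k+1)b\}$, so $M(\sigma,\delta_N)\le2\operatorname{osc}(W[Y])$. Hence $\beta(\mathcal L[Y^*],\mathcal L[Y])\ge\varepsilon/4$ along the subsequence, and (ii) fails. ∎

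**Proof of Proposition 4.** We have $\|F_N-F\|\to0$ almost surely. By P, $F_N^*$ and its left limits converge pointwise in probability to those of $F$. By monotonicity, $\|F_N^*-F\|\to0$ in probability.

Hence, with probability tending to one, every interval $(u,u']$ of $F$-measure at most $\delta$ contains at most $2\delta N$ entries of $Y$, and at most $2\delta N$ entries of $Y^*$. By B3 and Lemma 1, $W[Y]$ and $W[Y^*]$ are bounded in probability and asymptotically equicontinuous for the semimetric $|F(u)-F(u')|$. They are therefore asymptotically tight, with limit laws on $\mathcal C$ (van der Vaart and Wellner, 1996, Section 1.5).

In case (a), apply the extended continuous mapping theorem (ibid., Theorem 1.11.1) along subsequences. It gives
$$r\{\theta(\widehat F)-\theta(F_N)\}=\theta'(W[Y])+o_p(1),\qquad r\{\theta(\widehat F^*)-\theta(F_N^*)\}=\theta'(W[Y^*])+o_p(1). \tag{8}$$
If P holds almost surely, the same argument works conditionally on the population.

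In case (b), $r(F_N-F)$ is tight in the same sense, by Donsker's theorem. So is $r(F_N^*-\widehat F)$, which is distributed as $rN^{-1/2}\alpha_N\circ\widehat F$ for an independent uniform empirical process $\alpha_N$. Thus $r(G-F)$ is tight for each $G\in\{F_N,\widehat F,F_N^*,\widehat F^*\}$. Linearizing $\theta(G)$ at $F$ and subtracting gives (8) again.

Since $\theta'$ is Lipschitz, (8), Markov's inequality and Proposition 3 yield $\beta(J^*,J)\to0$.

Now let $\theta$ be real. The function $\psi$ is bounded. Its total variation is at most $\|\theta'\|$, so it is measurable. Let $\mu$ be the law of $\theta'(W[Y])=\sum_i\xi_i\psi(Y_i)$ given the frame. By Lemma 2 and the above, both $J$ and $J^*$ are at $\beta$-distance $o_p(1)$ from $\mu$. The Berry–Esseen inequality, applied given $D$ and the frame, shows that
$$\sup_x\mu[x,x+\eta]\le E\Big[1\wedge\frac{\eta+C\max_i|\xi_i|}{\sqrt V}\ \Big|\ \text{frame}\Big].$$
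The right side tends to zero in probability as $N\to\infty$ and then $\eta\to0$.

For $\eta\le1$, the Kolmogorov distance between $\mu$ and any law $\mu'$ is at most $\beta(\mu,\mu')/\eta+\sup_x\mu[x,x+\eta]$. So $J$ and $J^*$ both approach $\mu$ in Kolmogorov distance, and the largest atom of $\mu$ vanishes. With probability tending to one, $q_p^*$ then lies between the $(p-\varepsilon)$- and $(p+\varepsilon)$-quantiles of $\mu$. These depend only on the frame, and the d.f. of $J$ takes the values $p\mp\varepsilon+o_p(1)$ at them. This proves the coverage of (4).

Finally, for Hájek weights under (1) and (2), $D_i/N=w_i\pi_i\{1+o_p(1)\}$ uniformly in $i$. By B4,
$$n^{-1/2}\sum_iD_i\xi_i\tau_i=\sum_iw_i(1-\pi_i)\tau_i+o_p(1)=\frac1N\sum_i(1-\pi_i)\tau_i+o_p(1).$$
The last claim follows from $V\ge(\sum_iD_i\xi_i\tau_i)^2/\sum_iD_i$ and $\sum_iD_i=O_p(n)$. ∎

**Proof of Proposition 5.** Put $X_N=\sum_c(N_c/N)\|F_{N,c}-\bar F_c\|$. Lemma 3 gives $EX_N\le C\sqrt{K/N}$, and changing one $Y_i$ changes $X_N$ by at most $1/N$. By the bounded differences inequality, $X_N\to0$ almost surely.

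We now condition on $Y$. Let $F_c^*$ be the d.f. of the values placed in class $c$, and put
$$\gamma_N=\sup_uE\sum_c\frac{N_c}N|F_c^*(u)-F_{N,c}(u)| .$$
Take new independent uniform variables $\zeta_i$. Realize the shuffle by arranging the values in each class in the same order as the $\zeta_i$, and set $Y_i^\circ=F_i^{-1}(\zeta_i)$.

Within $C_c$, the sets $\{i:Y_i^*\le u\}$ and $\{i:\zeta_i\le\bar F_c(u)\}$ are nested. Their symmetric difference therefore has expected size at most $N_cE|F_c^*(u)-\bar F_c(u)|+\sqrt{N_c}$. The events $\{\zeta_i\le\bar F_c(u)\}$ and $\{Y_i^\circ\le u\}$ differ with probability $|\bar F_c(u)-F_i(u)|$. Hence
$$e_N\le\gamma_N+X_N+\sqrt{K/N}+h_N ,$$
and it remains to show that $\gamma_N\to0$.

For $u\le\infty$, let $A_c(u)=\sum_{j\in C_c}w_j1\{Y_j\le u\}$. Lemma 1(ii) and the Cauchy–Schwarz inequality give
$$\sum_c\Big|A_c(u)-\frac{N_c}NF_{N,c}(u)\Big|=O_p(\sqrt K/r), \tag{9}$$
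with a tail bound that does not depend on $u$ or $Y$.

For the hot deck and any Borel set $B$,
$$\frac{N_c}N|\widehat F_c(B)-F_{N,c}(B)|\le\frac{|Z(C_c)|+|Z(\{i\in C_c:Y_i\in B\})|}r . \tag{10}$$
This remains true if the class has no weight. The sum over $c$ of the right side is $O_p(\sqrt K/r)$, and the sum of the left side is at most one. Since also $E|F_c^*(u)-\widehat F_c(u)|\le N_c^{-1/2}$, we obtain $\gamma_N\to0$.

For replication, let $A_c^*(u)=N^{-1}\sum_{j\in C_c}N_j^*1\{Y_j\le u\}$. Given $D$, its mean is $\kappa_1A_c(u)$, and its standard deviation is at most
$$\{\kappa_2A_c(\infty)/N\}^{1/2}+(\kappa_3/N)^{1/2}A_c(\infty).$$
These bounds add up to $O_p(\sqrt{K/N})$. So the left side of (9) is $o_p(1)$ with $A_c^*$ in place of $A_c$. The placement rule gives
$$\Big|\frac{N_c}NF_c^*(u)-A_c^*(u)\Big|\le\Big|A_c^*(\infty)-\frac{N_c}N\Big| ,$$
and again $\gamma_N\to0$. This proves that P holds almost surely. Averaging over $Y$ proves P itself.

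In the i.i.d. model, fix $u$ and put $g(t)=F(u\mid t)$. Let $g_k$ be the conditional expectation of $g(T)$ given the cell of $\mathcal P_k$. For $k\le k_N$, averaging within classes leaves $g_k$ unchanged and contracts the $\ell^1$ norm. The average defining $h_N$, evaluated at $u$, is therefore at most $2N^{-1}\sum_i|g-g_k|(t_i)$. This tends almost surely to $2E|g-g_k|(T)$, which vanishes as $k\to\infty$ by martingale convergence.

Apply this at the $j/m$-quantiles $c_j$ of $F$. For $u\in[c_j,c_{j+1})$, the average differs from its value at $c_j$ by at most $2\bar F(I_j)$, whose limit is at most $2/m$. Hence $h_N\to0$. ∎

**Proof of Proposition 6.** Let $c(i)$ be the class of unit $i$, and note that $K\le\chi$. By uniform continuity, the total variation distance between $F_i$ and $\bar F_{c(i)}$ is at most some $\eta_N\to0$. In expressions involving $Y^*$, $\xi$ refers to the new sample.

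(a) By B4, a uniform change of $g$ by $\varepsilon$ changes each statistic by $\varepsilon O_p(1)$. We may thus assume that $g$ takes finitely many values.

For a level set $B$ of $g$, (10) and Lemma 1(ii) give $\max_c|\widehat F_c(B)-F_{N,c}(B)|=O_p(\chi/r)$. Summing variances gives $\max_c|F_{N,c}(B)-\bar F_c(B)|=O_p(\chi/\sqrt N)$. Hence
$$\eta'=\max_{i,B}|\widehat F_{c(i)}(B)-F_i(B)|\to0\quad\text{in probability.}$$

Given $D$ and $Y$, couple each $g(Y_i^*)$ maximally, independently over $i$, with a variable $X_i$ whose law is the image of $F_i$ under $g$. Given $D$, $Y$ and the new $\xi$, each coordinate of $\sum_i\xi_i\{g(Y_i^*)-X_i\}$ has variance at most $C\eta'\sum_i\xi_i^2$. Its mean is $Z(a)$, where $a$ is independent of the new $\xi$ and bounded by $C\eta'$. By B4 and Lemma 1(ii), the sum is $o_p(1)$.

The vectors $(X_i)$ and $(g(Y_i))$ have the same law. Lemma 2, applied to each, completes the proof of (a).

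(b) For arbitrary d.f.s $G_i$, draw independent $Y_i'\sim G_i$ and write $\sum_i\xi_iG_i=W[Y']-R$. Then B6 and Lemma 3 give $\|\sum_i\xi_iG_i\|=O_p(1)$, uniformly in the $G_i$.

If each $G_i$ is within $\eta$ of a d.f. $G_i'$ in total variation, then $G_i-G_i'$ is $\eta$ times a difference of two d.f.s. Consequently
$$\Big\|\sum_i\xi_i(G_i-G_i')\Big\|=\eta\,O_p(1). \tag{11}$$

Fix $\eta\in(0,1)$. By compactness there are fixed d.f.s $H_1,\dots,H_l$, and a partition $B_1,\dots,B_l$ of $U$, such that $F_i$ is within $\eta$ of $H_j$ in total variation for $i\in B_j$. Choose fixed cut points with $H_j(I_k)\le\eta/l$ for all $j$ and $k$.

The process $S=\sum_jZ(B_j)H_j$ satisfies $\|S-\Pi S\|\le\eta\max_j|Z(B_j)|=\eta O_p(1)$. By (11), it is within $\eta O_p(1)$ of $\sum_i\xi_iF_i$. Moreover $F_i(I_k)\le2\eta$ and $\sum_i\xi_i^4=o_p(1)$. Lemma 3 now gives
$$\|W[Y]-\Pi W[Y]\|\le\eta^{1/4}O_p(1)+o_p(1), \tag{12}$$
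with the $O_p(1)$ uniform in $\eta$.

Next, order the units by class, and within each class by $Y_i$. For half-lines $B$, all the sets in (10) are then segments. By B6 and Lemma 3,
$$\max_c\|\widehat F_c-\bar F_c\|=O_p(\chi/r+\chi^{3/4}N^{-1/2}).$$
This is $o_p(K^{-1/2})$, while $\sum_c|Z(C_c)|=O_p(\sqrt K)$. Together with (11) for $\eta_N$, we obtain $\|\sum_i\xi_i(\widehat F_{c(i)}-F_i)\|=o_p(1)$. Also $\widehat F_c(I_k)\le3\eta$ for all $c$ and $k$, with probability tending to one. Lemma 3, applied given the data, shows that (12) holds for $Y^*$ as well.

Finally, apply (a) to $g(y)=(1\{y\le c_k\})_{0<k<m}$, and let $\eta\to0$. ∎

**Proof of Proposition 7.** For $4^k\le N<4^{k+1}$, $k\ge1$, split $(2^{-k},2^{1-k}]$ into equal halves $H_k$ and $H_k'$. Toss a fair coin to choose one half. Select all units whose $T_i$ lie in it, and none of those in the other half. Select every remaining unit independently with probability $1/2$. A related design is used by Han (2026) as a counterexample to tightness.

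Here $\xi_i=\pm N^{-1/2}$. By Chernoff's bound and the Borel–Cantelli lemma, the two halves almost surely contain $O(\sqrt N)$ units. Kolmogorov's inequality for the remaining units gives B6.

Let $Y_i$ be the binary function of $T_i$ for which $1\{Y_i=0\}$ equals $b_k$ on $H_k$ and $b_k'$ on $H_k'$. Take all these bits independent and fair. For $N=4^k$, the numbers $n_k$ and $n_k'$ of units in the two halves are $\sqrt N\{\frac12+o_p(1)\}$. The design expectation of $\cos W[Y](0)$ is
$$\cos\Big(\frac{b_kn_k-b_k'n_k'}{\sqrt N}\Big)\,\big(\cos N^{-1/2}\big)^{\nu},$$
where $\nu\le N$ does not depend on $b_k$ or $b_k'$.

The second factor is at least $1/2$. Changing either bit changes the first factor by $1-\cos\frac12+o_p(1)$, and $1-\cos\frac12>0.12$. So, with probability tending to one, the two possible values of the bit of the unselected half give design laws at distance more than $0.06$.

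That bit is fair and independent of the data and of the other bits. Averaged over the bits, any estimator therefore has error at least $0.03$ with probability at least $\frac12-o(1)$. The reverse Fatou lemma gives one sequence of bits for which the stated upper limit is at least $\frac12$. ∎
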